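# Logarithmic Smoothed Complexity and a Tight Shadow Bound for the Simplex Method on Binary Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear programs with $d$ variables, $n$ constraints and Gaussian noise of variance $\sigma^2$, the best published smoothed bound for the simplex method is $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ pivot steps. We show that the dependence on $1/\sigma$ becomes logarithmic when the shadow vertex rule runs on an extended formulation in which each slack is written in binary. The formulation uses $2n$ random numbers that are independent of the data.

On every linear program, the expected number of pivots per bit of accuracy is $O(n\sqrt d\log(2n/d))$. This gives smoothed complexity $O(n\sqrt d\log(2n/d)\log(n/\sigma))$, and $d^{O(1)}\log n\log(n/\sigma)$ with constraint sampling. For $n=O(d)$ the first bound is $O(d^{3/2}\log(d/\sigma))$, which has the same power of $d$ as Borgwardt's average-case shadow size. We also prove that the rate $d^{3/2}$ per bit is tight for our formulation.

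## 1 Introduction

Consider the linear program
$$\max\ c^\top x\quad\text{over}\quad P=\{x\in\mathbb R^d: Ax\le b\},\qquad A\in\mathbb R^{n\times d}.$$
In the smoothed model of Spielman and Teng [ST04], an adversary picks $c\neq0$ and a matrix $(\bar A,\bar b)$ with rows of norm at most $1$. The data $(A,b)$ arise by adding independent $\mathcal N(0,\sigma^2)$ noise to every entry. The *smoothed complexity* of a simplex algorithm is its largest expected number of pivots over the adversary's choices. Pivots on auxiliary programs are allowed and are counted. For instance, the algorithms of [Ver09, DH18, HLZ25] pivot on programs with added constraints, an added variable and a changed right-hand side.

Much of the work in this model has aimed at lowering the power of $1/\sigma$. Huiberts, Lee and Zhang [HLZ25] reduced it to $3/2$ with a new way of counting the edges of a shadow. They also built an extended formulation of a polygon, with $O(d)$ constraints, on which the shadow vertex rule needs about $\sigma^{-1/2}$ pivots. Bach and Huiberts [BH25] reached the power $1/2$ and showed that, when $n$ is large, every walk along the edges of $P$ can require it.

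We use an extended formulation for the opposite purpose, to make the shadow small.

**Shadow Vertex Simplex Algorithm.** Given linear objectives $\omega$ and $c$, the shadow vertex rule [GS55, Bor87] follows the vertices that maximize $\omega+\lambda c$ as $\lambda$ varies. We call this walk a *shadow path*, and the value of $\lambda$ at which a pivot occurs its *time*.

**The binary extension.** Write $s_i(x)=b_i-a_i^\top x$ for the slacks. Let $p=2\ln(en/d)$. Draw $u,v\in\mathbb R^n_{>0}$ so that all $\ln u_i$ and $\ln v_i$ are independent with density
$$f(\theta)=\tfrac p2e^{-p|\theta|}.$$
For a precision $K\in\mathbb N$, define
$$Q=\Big\{(x,t):\ s_i(x)=u_i\Big(2^{-K}+\sum_{k=-K}^{K-1}2^kt_{ik}\Big),\ \ 0\le t_{ik}\le1\Big\},\qquad \omega=\sum_{i=1}^n u_iv_i\sum_{k=-K}^{K-1}t_{ik}.$$
So $Q$ expands every slack in relaxed binary digits, and $\omega$ is a weighted digit sum. The projection of $Q$ to $x$ is
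$$P_u=\{x:\ 2^{-K}u_i\le s_i(x)\le2^Ku_i\text{ for all } i\}\subseteq P.$$
For bounded $P$ and large $K$, this is $P$ with an exponentially small shift of its right-hand side.

The new columns are multiples of unit vectors, and their coefficients do not depend on the data. Some restriction of this kind is necessary, since an unrestricted reformulation could simply solve the program first.

### 1.1 Our Results

Our main theorem needs no noise in the data and no assumption on its conditioning. Call an interval *elementary* if it is $(\alpha,2\alpha]$ for some $\alpha>0$, or if it is $(0,n/D]$ where $c^\top x$ varies by at most $D>0$ over $P$. The optimality gap at time $\lambda$ is at most $4n/\lambda$ in expectation (Lemmas 5 and 8). Each doubling of $\lambda$ therefore gives one bit of accuracy.

**Theorem 1 (Shadow upper bound).** *Let $A$ have rank $d$, and let $b,c,K$ be arbitrary. The shadow path of $\omega+\lambda c^\top x$ on $Q$ makes at most $80\,p\,n\sqrt d$ pivots in expectation during any elementary interval.*

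*More precisely, consider $J$ disjoint elementary intervals. Let $N$ be the number of pivots in them, and let $Z$ be the sum, over these pivots, of the number of slacks that change. If $\mathbb E[N]>0$ and $\bar r=\mathbb E[Z]/\mathbb E[N]$, then*
$$\mathbb E[N]\le 80\,pJ\sqrt{n\,d\,\bar r}.$$

The number $\bar r\in[1,n]$ is the average number of nonzeros in the tableau column of a pivot. When it is bounded, the number of pivots per bit is $O(n)$. Sparse tableau columns are common in practice [HM05].

**Theorem 2 (Worst-case upper bound).** *Let $A,b,c$ be integral and let $P$ be bounded. Suppose $\Delta\ge2$ bounds the absolute values of the subdeterminants of $\left(\begin{smallmatrix}A&b\\c^\top&0\end{smallmatrix}\right)$. Put $L=\lceil\log_2(n\Delta)\rceil$ and $K=3L$. Given a vertex of $P$ with exactly $d$ tight constraints, two consecutive shadow paths on $Q$ and at most $d$ further ratio tests find an optimal basis. The expected number of pivots is*
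$$O\big(n\sqrt d\,\log(2n/d)\,L\big)=O(n^{3/2}L).$$

A pivot costs $O(nd)$ arithmetic operations, so the total is $O(n^{3.5}L)$, the same order as for Karmarkar's algorithm [Kar84].

**Theorem 3 (Smoothed upper bound).** *Let $n\ge d\ge2$ and $0<\sigma\le1$. There is a shadow vertex simplex algorithm with smoothed complexity*
$$O\big(n\sqrt d\,\log(2n/d)\,\log(n/\sigma)\big).$$
*It finds an optimal basis or correctly reports infeasibility or unboundedness. It needs neither a starting vertex nor the value of $\sigma$. A variant that samples constraints has smoothed complexity $d^{O(1)}\log n\,\log(n/\sigma)$.*

| Reference | Smoothed complexity (leading term for small $\sigma$) |
|---|---|
| [ST04] | $\tilde O(\sigma^{-30}d^{55}n^{86})$ |
| [DH18] | $O(\sigma^{-2}d^2\sqrt{\log n})$ |
| [HLZ25] | $O(\sigma^{-3/2}d^{13/4}\log^{5/4}n)$ |
| [BH25] | $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ |
| This paper | $O(n\sqrt d\log(2n/d)\log(n/\sigma))$ |
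| This paper, with sampling | $d^{O(1)}\log n\log(n/\sigma)$ |

Finally, Theorem 1 is tight up to a constant factor when $n$ is a large constant multiple of $d$.

**Theorem 4 (Shadow lower bound).** *There are constants $C_0\in\mathbb N$ and $\kappa>0$ with the following property. For all large $d$, $n=C_0d$ and every $J\in\mathbb N$, there are $A,b,c,K$ for which the shadow path on $Q$ makes at least $\kappa Jd^{3/2}$ pivots in expectation during $(1,2^J]$.*

These results concern the edges of $Q$. They do not give a polynomial pivot rule on $P$ or a bound on its diameter, so they are consistent with the lower bounds of [HLZ25, BH25]. Throughout we use exact real arithmetic and continuous random variables.

### 1.2 Related Work

**Shadow Vertex Simplex Method.** The closest earlier result is the weakly polynomial algorithm of Kelner and Spielman [KS06]. It reduces linear programming to a boundedness problem and runs the shadow vertex method on a perturbed polytope. When a run fails, it rescales and starts again. Theorem 2 uses a single polytope, fixed in advance, and never rescales or restarts.

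Bach, Black, Huiberts and Kafer [BBHK25] analyze perturbed right-hand sides, with bounds polynomial in the inverse feasibility tolerance. Black and Xue [BX26] construct polytopes on which every shadow path from the minimum to the maximum of an objective is exponentially long. Thus no choice of auxiliary objective on $P$ itself gives a short shadow path in general.

**Extended Formulations.** The lower bound of [HLZ25] builds on the formulation of Ben-Tal and Nemirovski [BN01]. Kaibel and Kukharenko [KK23] construct simple extensions of linear diameter, but do not bound the running time of a pivot rule on them. Splitting a variable into bounded pieces is the classical device of separable programming [Dan63, Fou85]. Our digit sum is a randomized piecewise linear form of the logarithmic barrier of interior point methods [Kar84, Ren88].

### 1.3 Proof Overview

At a vertex of the shadow path, exactly $d$ slacks sit at breakpoints $u_i2^k$. Whether such a configuration is feasible depends only on $u$. The times at which it is dual feasible depend only on $v$.

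A pivot releases one slack from its breakpoint. Its gain in $c^\top x$ is the product of the relative change in that slack and the normalized speed of its multiplier. Randomness in $u$ shows that at most half of the pivots change the slack very little. Randomness in $v$ shows that slow multipliers rarely cause pivots. All other pivots make a definite gain, and the optimality gap limits their number.

Balancing two charging arguments to obtain a square root is the idea of [HLZ25]. Its formulation through slacks and multipliers follows [BH25, BBHK25], and random right-hand sides were used to lengthen edges in [KS06]. In those analyses the noise has one absolute scale, which then enters the bound. In $Q$ every slack and every multiplier is perturbed in proportion to its own size, so the scale cancels.

For Theorem 3 we show that $O(\log(n/\sigma))$ bits suffice on average. This part follows the approach of [ST03, DST11], with an extra step because $c$ is not perturbed. For Theorem 4 we compute the distribution of the basis matrix at a fixed time when the constraints are Gaussian.

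## 2 Preliminaries

Norms without a subscript are Euclidean. For $B\subseteq[n]$, $A_B$ denotes the rows indexed by $B$, and $\bar B=[n]\setminus B$. Put $w_i=u_iv_i$ and $W=\sum_iw_i$. Note that $p\ge2$.

### 2.1 Probability Distributions

Call $(u,v)$ *tame* if all its entries lie in $[1/(2n),2n]$.

**Lemma 5.**

1. *If $I$ is a closed interval of length $\ln2$ and $\theta\in I$, then $2^{-p}\int_If\le f(\theta)\le2p\int_If$.*
2. *$\mathbb E[W]\le16n/9$ and $\mathbb E\big[\max_{|B|=d}\sum_{i\in B}1/w_i\big]\le3d$.*
3. *$(u,v)$ is tame with probability at least $1/2$.*

*Proof.* Since $\ln f$ is $p$-Lipschitz, $\int_If$ lies between $f(\theta)(1-2^{-p})/p$ and $2^pf(\theta)$. This gives part 1.

For $|q|<p$ we have $\mathbb E[u_i^q]=p^2/(p^2-q^2)$. Hence $\mathbb E[w_i]\le16/9$ and $\mathbb E[w_i^{-p/2}]=16/9$. By the inequalities of Hölder and Jensen,
$$\mathbb E\Big[\max_{|B|=d}\sum_{i\in B}\frac1{w_i}\Big]\le d^{1-2/p}\Big(\frac{16n}9\Big)^{2/p}\le d\Big(\frac{en}d\Big)^{2/p}=ed.$$
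Finally, the probability of not being tame is at most $2n(2n)^{-p}\le1/2$. ∎

Our algorithms redraw $(u,v)$ until it is tame, before the first pivot. This at most doubles any expected pivot count.

### 2.2 Vertices and Pivots of the Binary Extension

Let $\psi:(0,\infty)\to\mathbb R$ satisfy $\psi(2^k)=k$ for $k\in\mathbb Z$ and be linear in between. Put $\varphi_i(s)=w_i\psi(s/u_i)$. This function is concave, with slope $v_i2^{-k}$ between the *breakpoints* $u_i2^k$ and $u_i2^{k+1}$.

For fixed $x\in P_u$, the unique way to maximize $\omega$ is to fill the digits of each slack from the smallest upwards. This gives $\omega=KW+\sum_i\varphi_i(s_i(x))$. The shadow path therefore corresponds to the maximizers over $P_u$ of
$$F_\lambda(x)=\lambda c^\top x+\sum_i\varphi_i(s_i(x)).$$
If $Q$ is empty, we count no pivots.

**Definition 6 (Label).** A *label* is a pair $(B,k)$, where $|B|=d$, the matrix $A_B$ is invertible, and $k\in\{-K,\dots,K\}^n$ has $k_j<K$ for $j\in\bar B$. Its *point* $x$ is defined by $s_i(x)=u_i2^{k_i}$ for $i\in B$. The label is *feasible* if
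$$u_j2^{k_j}<s_j(x)<u_j2^{k_j+1}\qquad(j\in\bar B).\tag{1}$$
Its *multipliers* $y(\lambda)\in\mathbb R^n$ are defined by
$$y_j=v_j2^{-k_j}\quad(j\in\bar B),\qquad A^\top y=\lambda c.\tag{2}$$
The label is *optimal at $\lambda$* if it is feasible and
$$v_i2^{-k_i}\le y_i(\lambda)\le v_i2^{1-k_i}\qquad(i\in B).\tag{3}$$
The left inequality is omitted if $k_i=K$, and the right one if $k_i=-K$.

Write $\gamma=A_B^{-\top}c$ for the derivative of $y_B(\lambda)$. We will repeatedly use the following facts:

- Condition (1) involves only $u$, and condition (3) involves only $v$.
- The point $x$ does not depend on $u_{\bar B}$.
- The multipliers $y$ do not depend on $v_B$.

**Lemma 7 (Structure of the path).** *Almost surely, the vertices of the shadow path are non-degenerate and correspond to the optimal labels. A pivot occurs when one multiplier $y_i$, $i\in B$, reaches the end of its range (3). It keeps the slacks in $B\setminus\{i\}$ fixed and moves $s_i$ until some slack reaches a breakpoint. If $s_i$ moves to $s_i'$, then $c^\top x$ increases by $|\gamma_i|\,|s_i'-s_i|$. At a fixed time, almost surely at most one label is optimal.*

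*Proof.* Since $u$ has a density, almost surely the rows whose slacks are at breakpoints at a common point are linearly independent. The function $F_\lambda$ is linear on each cell of the breakpoint hyperplanes. So every vertex of its set of maximizers is the point of a unique feasible label. Exactly $n-d$ digits are fractional there, and together with $x$ they form a non-degenerate basis of $Q$.

Conditions (2) and (3) are the supergradient optimality conditions for $F_\lambda$. Since $y$ does not depend on $v_B$, almost surely no two inequalities of (3) are ever tight together, and none is tight at a prescribed time. If all are strict, the maximizer is unique.

If the one for $i$ is tight, the maximizers are the points where the slacks in $B\setminus\{i\}$ are unchanged, $s_i$ lies in the adjacent piece of slope $y_i$, and the other slacks lie in their closed pieces. This is a segment of positive length, and it lifts to an edge of $Q$. The formula for the gain follows from $c=\sum_{j\in B}\gamma_ja_j$. ∎

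We say that this pivot *releases* $i$. An implementation stores only the label and $A_B^{-1}$, and uses $O(nd)$ operations per pivot.

**Lemma 8 (Optimality gap).** *If $x$ maximizes $F_\lambda$ with $\lambda>0$, then $c^\top x^*-c^\top x\le2W/\lambda$ for all $x^*\in P_u$.*

*Proof.* The midpoint $x'$ of $x$ and $x^*$ lies in $P_u$ and has $s_i(x')\ge s_i(x)/2$. The function $\psi$ is increasing and $\psi(s/2)=\psi(s)-1$. Therefore
$$0\ge F_\lambda(x')-F_\lambda(x)\ge\tfrac\lambda2c^\top(x^*-x)-W.\qquad∎$$

## 3 Shadow Upper Bound

Fix an elementary interval, let $\alpha$ be its length, and let $N$ and $Z$ refer to this interval. Take parameters $0<\varepsilon\le1/4$ and $\rho>0$. Consider a pivot that releases $i$ and moves its slack from $s_i$ to $s_i'$. We call it

- *short* if $|s_i'-s_i|<\varepsilon s_i$;
- *slow* if $|\gamma_i|s_i<\rho/\alpha$.

**Lemma 9.** *The expected number of short pivots is at most $8p\varepsilon\,\mathbb E[Z]$.*

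**Lemma 10.** *The expected number of slow pivots is at most $6p\rho d$.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 1.* A pivot that is neither short nor slow gains at least $\varepsilon\rho/\alpha$. The total gain during $(\alpha,2\alpha]$ is at most $2W/\alpha$ by Lemma 8. The total gain during $(0,n/D]$ is at most $D=n/\alpha$. In both cases its expectation is at most $4n/\alpha$. Hence
$$\mathbb E[N]\le8p\varepsilon\,\mathbb E[Z]+6p\rho d+\frac{4n}{\varepsilon\rho}.$$
For any $r\ge1$, take $\varepsilon=1/(16pr)$ and $\rho=\sqrt{32nr/(3d)}$. This gives
$$\mathbb E[N]\le\frac{\mathbb E[Z]}{2r}+40p\sqrt{ndr}.$$
Sum this over the $J$ intervals and take $r=\bar r$. All expectations are finite because there are finitely many labels, so rearranging proves the second claim. The first claim follows from $\bar r\le n$. ∎

### 3.1 Short Pivots

*Proof of Lemma 9.* Fix $v$ and a label $(B,k)$. The label is entered during our interval exactly when it is feasible and the set of times satisfying (3) begins in the interval. The second condition is now deterministic. Assume that it holds.

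The index $h\in B$ whose inequality is tight at that first time is also deterministic. The incoming edge keeps the slacks in $B\setminus\{h\}$ fixed. So the set $S$ of slacks that change along it does not depend on $u$.

Suppose the incoming pivot is short. Its released slack has changed by a factor less than $2$, so it has not reached another breakpoint. Its index $j$ therefore lies in $S\setminus B$, and $\ln s_j(x)$ is within $2\varepsilon$ of the logarithm of an end of the range (1).

Condition on $u_B$, which fixes $x$, and on feasibility. By (1), each $\ln u_j$ with $j\in\bar B$ is confined to a fixed interval of length $\ln2$, independently of the others. Its conditional density is at most $2p$ by Lemma 5. It is thus within $2\varepsilon$ of an end with probability at most $8p\varepsilon$. A union bound gives
$$\Pr[\text{the label is entered by a short pivot}]\le8p\varepsilon\,|S|\,\Pr[\text{the label is entered}].$$
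Sum over the labels and average over $v$. ∎

### 3.2 Slow Pivots

We begin with a formula that is also used in Section 6. Fix a label, an index $i\in B$, a vector $u$ that makes the label feasible, and all $v_j$ with $j\ne i$. Then $y(\lambda)$ is fixed. Let $S$ be the set of times in our interval at which $y_i(\lambda)>0$ and (3) holds for all indices other than $i$. For $\lambda\in S$, both inequalities for $i$ hold exactly when $\ln v_i$ lies in
$$I(\lambda)=\big[\ln(2^{k_i-1}y_i(\lambda)),\ \ln(2^{k_i}y_i(\lambda))\big].$$

The index $i$ can be released only if $\gamma_i\ne0$ and the inequality towards which $y_i$ moves is present in (3). In that case it is released at time $\lambda\in S$ exactly when $\ln v_i$ equals the corresponding end $\theta(\lambda)$ of $I(\lambda)$. The function $\theta$ is monotone, with derivative $\gamma_i/y_i(\lambda)$. Hence
$$\Pr_{v_i}[\text{the label is left by releasing }i]=\int_Sf(\theta(\lambda))\,\frac{|\gamma_i|}{y_i(\lambda)}\,d\lambda.\tag{4}$$

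*Proof of Lemma 10.* Whether this release is slow does not depend on $v_i$. Suppose that it is slow. Lemma 5 gives $f(\theta(\lambda))\le2p\Pr[\ln v_i\in I(\lambda)]$. On the event $\ln v_i\in I(\lambda)$, the label is optimal at $\lambda$ and $y_i(\lambda)s_i\ge w_i$. On that event, therefore,
$$\frac{|\gamma_i|}{y_i(\lambda)}\le\frac{|\gamma_i|s_i}{w_i}\le\frac\rho{\alpha w_i}.$$
So (4) is at most
$$\frac{2p\rho}\alpha\int\mathbb E_{v_i}\Big[\frac{\mathbf 1[\text{the label is optimal at }\lambda]}{w_i}\Big]\,d\lambda,$$
where the integral runs over our interval of length $\alpha$.

Average over the remaining variables, and sum over all labels and all $i\in B$. At each time at most one label is optimal, almost surely. The total is thus at most $2p\rho\,\mathbb E[\max_{|B|=d}\sum_{i\in B}1/w_i]\le6p\rho d$. ∎

## 4 Worst-Case Upper Bound

Let $B_0$ be the basis of the given vertex, and put $c_0=\sum_{i\in B_0}a_i$. The algorithm first follows $\omega+\lambda c_0^\top x$ with $\lambda$ decreasing to $0$, which leads to the maximizer of $\omega$. It then follows $\omega+\lambda c^\top x$ with $\lambda$ increasing from $0$.

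*Proof of Theorem 2.* Let $U=2^L\ge n\Delta$, so that $2^K=U^3$. Let $(u,v)$ be tame. Then its entries lie in $[1/U,U]$.

Cramer's rule gives the following facts for every basis $B$:

- The entries of $AA_B^{-1}$, the slacks of the basic solution and its objective value have absolute value at most $\Delta$.
- Nonzero slacks have absolute value at least $1/\Delta$.
- Nonzero entries of $A_B^{-\top}c$ and $A_B^{-\top}c_0$ have absolute value at least $1/\Delta$.

*The polytope $P_u$.* Slacks on $P$ are at most $\Delta<2^Ku_i$, so $P_u=\{x:Ax\le b-2^{-K}u\}$. Since $n\ge d+1$, shifting $b$ in this way changes each slack of each basic solution by at most $(1+d\Delta)U^{-2}\le1/U<1/\Delta$. Hence every feasible basis of $P_u$ is feasible for $P$. Also $B_0$ is feasible for $P_u$, and its vertex is the unique maximizer of $c_0$ there.

*The last pivot.* Consider a pivot for $c$ or $c_0$ that releases $i$ at time $\lambda$. The multiplier $y_i$ and all $y_j$ with $j\in\bar B$ are slopes of pieces, so they lie in $(0,U^4]$. By (2),
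$$\lambda|\gamma_i|=\Big|y_i+\sum_{j\in\bar B}(AA_B^{-1})_{ji}\,y_j\Big|\le n\Delta U^4\le U^5.$$
Since $|\gamma_i|\ge1/\Delta$, we get $\lambda<U^6$.

The first path can therefore start at $\lambda=U^6$, from the vertex of $P_u$ with basis $B_0$ and its digits filled in order. The second path ends by time $U^6$ at a maximizer of $c$ over $P_u$. If this point is not a vertex of $P_u$, at most $d$ ratio tests inside the optimal face lead to one. That vertex is non-degenerate, so its basis $B$ satisfies $A_B^{-\top}c\ge0$. As $B$ is feasible for $P$, it is optimal.

*Counting.* Both $c^\top x$ and $c_0^\top x$ vary by at most $U$ over $P$. The range $(0,U^6]$ is covered by $7L+1$ elementary intervals, and Theorem 1 applies to each of them. ∎

## 5 Smoothed Complexity Upper Bound

### 5.1 Minimizing a Maximum of Affine Functions

All pivots of our algorithm take place in the following subroutine.

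**Lemma 11.** *Let $F(z)=\max_{i\in[m]}(g_i^\top z-h_i)$ on $\mathbb R^d$, with $\|g_i\|_1+|h_i|\le1$. Let $0<\eta\le1$ and $\nu=m+2d+1$. Two shadow paths on a binary extension find $z\in[-1,1]^d$ with $F(z)\le\min_{[-1,1]^d}F+\eta$. The expected number of pivots is $O(\nu\sqrt d\log(2\nu/d)\log(\nu/\eta))$.*

*Proof.* Take $P=\{(z,\tau):\|z\|_\infty\le1,\ F(z)\le\tau\le2\}$, which has $\nu$ constraints, and the objective $-\tau$. Let $K=\lceil\log_2(20\nu/\eta)\rceil$ and $\Lambda=4\nu^22^K$, and let $(u,v)$ be tame. All slacks on $P$ are at most $3<2^Ku_i$, and $2^{-K}u_i\le\eta/10$.

Let $B_0$ consist of the upper bounds on $z$ and $\tau$, with $k_i=-K$ on $B_0$. The corresponding point lies in $P_u$, and almost surely it defines a feasible label. Take $c_0=\mathbf 1$. All constraint coefficients lie in $[-1,1]$, so for $i\in B_0$,
$$y_i(\Lambda)\ge\Lambda-(\nu-1)\,2\nu\,2^K\ge v_i2^K.$$
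This label is therefore optimal at $\Lambda$. Follow the path for $c_0$ down to time $0$, and then the path for $-\tau$ up to time $\Lambda$.

All slacks at $(0,3/2)$ are at least $1/2$. Moving an optimum of $P$ a fraction $\eta/5$ of the way to this point gives a point of $P_u$ and raises $\tau$ by at most $\eta/2$. By Lemma 8, the final point loses a further $2W/\Lambda\le8\nu^3/\Lambda\le\eta/10$.

Both objectives vary by $O(d)$ over $P$. So $O(\log(\nu/\eta))$ elementary intervals cover $(0,\Lambda]$, and Theorem 1 gives the pivot bound. ∎

### 5.2 The Algorithm

Normalize $\|c\|=1$. For a matrix $G$ with rows $g_1,\dots,g_n$ and a unit vector $q$, put $g_0=-q$ and define
$$\mu(G,q)=\min_{\|z\|=1}\ \max_{0\le i\le n}g_i^\top z.$$
The absolute value of $\mu(G,q)$ is the distance from the origin to the boundary of $\operatorname{conv}(g_0,\dots,g_n)$. We use two pairs $(G,q)$: the *feasibility pair* $((A,-b),e_{d+1})$ and the *ray pair* $(A,c)$.

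The algorithm works in rounds with an accuracy $\delta$. Initially $\delta=1/(8n)$, and $\delta$ is squared after each round. A round is skipped if some row of $(A,b)$ has norm above $1/\delta$. Otherwise it performs three minimizations, each to additive error $\delta^{10}$.

**Cone tests.** For each of the two pairs, minimize
$$F(z)=\max\Big(\max_{0\le i\le n}g_i^\top z,\ \ \delta+\sum_{i=0}^ng_i^\top z\Big)\quad\text{over }\|z\|_\infty\le1.$$
If both returned values are negative, report *unbounded*. If the value for the feasibility pair exceeds $\delta^{10}$, and the matrix with rows $g_0,\dots,g_n$ for this pair has smallest singular value at least $\delta$, report *infeasible*.

**Optimality test.** Let $R=2/\delta^2$ and $\vartheta(x)=\max(0,\max_i(a_i^\top x-b_i))$. Minimize
$$-c^\top x+2\delta^{-4}\vartheta(x)\quad\text{over }\|x\|_\infty\le R.$$
If the $d$ constraints with the smallest slacks at the returned point form an optimal basis, return it.

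Every answer is correct. Two negative values provide a feasible point and an improving ray. If the program is feasible, then for the feasibility pair some unit vector $z$ has all $g_i^\top z\le0$. The singular value condition then gives $\sum_ig_i^\top z\le-\delta$, so $F(z)\le0$ and the returned value is at most $\delta^{10}$.

After the cubes are scaled to $[-1,1]$, each affine function above has coefficients of total absolute value at most $\delta^{-9}$. Lemma 11 with $\eta=\delta^{19}$ shows that, on any input, the expected number of pivots in a round is
$$O\big(n\sqrt d\,\log(2n/d)\,\log(1/\delta)\big).\tag{5}$$

**Definition 12.** The program is *$\delta$-regular* if the following hold.

1. All rows of $(A,b)$ have norm at most $1/\delta$.
2. Both pairs satisfy $|\mu(G,q)|\ge\delta$.
3. If an optimum exists, it is a unique vertex $x^*$, and exactly $d$ constraints have slack below $\delta$ there.
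4. If an optimum exists and the set $X$ of feasible points with value within $\delta^{10}$ of it lies in the ball of radius $R$ about the origin, then $X$ has diameter at most $\delta^2/4$.

**Lemma 13.** *On a $\delta$-regular program, the round with accuracy $\delta$ gives an answer.*

**Lemma 14.** *For $\delta\le\sigma$, a smoothed program fails to be $\delta$-regular with probability $O(n^2\sqrt{\delta/\sigma})$.*

*Proof of Theorem 3.* The bounds (5) double from round to round. The rounds up to the first one with $\delta\le(\sigma/n)^8$ therefore cost $O(n\sqrt d\log(2n/d)\log(n/\sigma))$ in total. From that round on, Lemmas 13 and 14 show that the next round is needed with probability $O(\delta^{1/4})$. The sum of $\delta^{1/4}\log(1/\delta)$ over all rounds is $O(1)$. This proves the first bound.

For the second bound we implement the subroutine of Lemma 11 differently. Round its coefficients to a rational grid of spacing $\Theta(\eta/d)$, fine enough that $F$ changes by at most $\eta/4$ on the cube. Then find exactly the lexicographic minimum of $(\tau,z)$ subject to $F(z)\le\tau$, $\|z\|_\infty\le1$ and $|\tau|\le2$.

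Clarkson's reweighting algorithm [Cla95] does this by solving an expected $O(d\log n)$ subproblems. Each consists of the box and $O(d^2)$ other constraints, and has the non-degenerate vertex $z=\mathbf 1$, $\tau=2$. Clear denominators and encode the lexicographic order in the objective. This gives $L=d^{O(1)}\log(2/\eta)$, and Theorem 2 applies. The cost (5) is replaced by $d^{O(1)}\log n\log(1/\delta)$, and the same summation finishes the proof. ∎

### 5.3 Proof of Lemma 13

If $\mu(G,q)\le-\delta$, some unit vector has $F(z)\le-\delta$. The cone test then returns a negative value.

If $\mu(G,q)\ge\delta$, the singular value condition holds, and
$$F(z)\ge\max\big(\delta\|z\|,\ \delta-(n+1)\|z\|/\delta\big)\ge\delta^4$$
for all $z$. To see the last step, distinguish whether $\|z\|\ge\delta^3$.

So the cone tests give an answer unless $\mu\le-\delta$ for the feasibility pair and $\mu\ge\delta$ for the ray pair. Assume we are in this case.

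The first inequality gives a point $x^\circ$ with $\|x^\circ\|\le1/\delta$ and all slacks at least $\delta$. By the second, every feasible $x$ with $c^\top x\ge c^\top x^\circ-1$ satisfies
$$\delta\|x\|\le\max\big(\max_ia_i^\top x,\ -c^\top x\big)\le2/\delta.$$
Thus an optimum $x^*$ exists, and $X$ lies in the ball of radius $R$.

Let $x$ be the point returned by the optimality test, and let $\vartheta=\vartheta(x)$. The point $x'=(\delta x+\vartheta x^\circ)/(\delta+\vartheta)$ is feasible, and
$$\|x-x'\|\le(\vartheta/\delta)\,2R\sqrt d\le\delta^{-4}\vartheta.$$
Comparing the value at $x$ with the value at $x^*$ gives
$$-c^\top x^*+\delta^{10}\ge-c^\top x+2\delta^{-4}\vartheta\ge-c^\top x'+\|x-x'\|.$$
Hence $x'\in X$ and $\|x-x'\|\le\delta^{10}$. By condition 4, $\|x-x^*\|<\delta^2/2$. Each slack at $x$ thus differs from the slack at $x^*$ by less than $\delta/2$. By condition 3, the test selects the optimal basis. ∎

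### 5.4 Proof of Lemma 14

Condition 1 fails with probability at most $n(d+2)\delta^2$, by Markov's inequality.

Almost surely, an optimum, if there is one, is a unique non-degenerate vertex with positive multipliers. If constraint $j$ is not tight there, the same point is the unique optimum of the program without $j$. That program does not involve $b_j$. So condition 3 fails with probability at most $n\delta/\sigma$.

*Perturbing $q$.* For conditions 2 and 4 we transfer some noise from $G$ to $q$. Let $d'\in\{d,d+1\}$ be the dimension of the pair and let $\beta=\sqrt{\delta\sigma}\le\sigma$. Draw $\xi\sim\mathcal N(0,\beta^2I_{d'})$ independently, and put $T=I+\xi q^\top$. Then $Tq=q+\xi$.

Fix $\xi$ with $\|\xi\|\le1/2$. The relative entropy of the law of $Tg_i$ with respect to that of $g_i$ is
$$\frac12\Big(\frac{\|\xi\|^2(q^\top\mathbb E g_i)^2}{\sigma^2}+\|\xi\|^2+2q^\top\xi-2\ln(1+q^\top\xi)\Big)\le\frac{2\|\xi\|^2}{\sigma^2}.$$
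By Pinsker's inequality, $GT^\top$ and $G$ are within total variation distance $\sqrt n\,\|\xi\|/\sigma$. Also $\Pr[\|\xi\|>1/2]\le2\beta\sqrt{d'}$. At a cost of $O(n\beta/\sigma)$ in probability, we may thus assume $\|\xi\|\le1/2$ and replace $(GT^\top,Tq)$ by $(G,q+\xi)$.

Passing from $(G,q)$ to $(GT^\top,Tq)$ maps $\operatorname{conv}(g_0,\dots,g_n)$ by $T$. For the ray pair it maps $X$ by $T^{-\top}$. The singular values of $T$ lie in $[1/2,3/2]$. It therefore suffices to bound the probabilities of the following two events for $(G,q+\xi)$.

*(a) The origin is within $2\delta$ of the boundary of the convex hull.* The $n+1$ points are now independent Gaussians with variances at least $\beta^2$. Their average, weighted by inverse variances, is independent of their differences. Its standard deviation in each coordinate is some $s\ge\beta/\sqrt{n+1}$. After conditioning on the differences, the event says that a Gaussian point is within $2\delta$ of the boundary of a fixed convex set.

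The integral of this point's density over the boundary of any convex body is at most $d'/s$. Indeed, a unit normal has $\ell_1$-norm at least $1$, and almost every axis-parallel line meets the boundary at most twice. The level sets of the signed distance to a convex set are boundaries of convex sets. By the coarea formula, the event has probability at most $4\delta d'\sqrt{n+1}/\beta$.

*(b) Two points of $Y=\{x\in P:\|x\|\le2R\}$, both within $\delta^{10}$ of optimal over $Y$ for $c'=c+\xi$, are more than $\delta^2/6$ apart.* Fix a nonempty $Y$ and let $h$ be its support function. For any two such near-optimal points $x,\tilde x$ and any coordinate $j$,
$$\delta^5(x_j-\tilde x_j)\le h(c'+\delta^5e_j)+h(c'-\delta^5e_j)-2h(c')+2\delta^{10}.$$
As a function of $c'_j$, the function $h$ is convex with slopes in $[-2R,2R]$. The second difference on the right is therefore nonnegative and has integral at most $4R\delta^{10}$. Its expectation is at most $2R\delta^{10}/\beta$.

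So the near-optimal set has expected diameter at most $d\delta^5(2R/\beta+2)\le8d\delta^3/\beta$. By Markov's inequality, the event has probability at most $48d\delta/\beta$.

With $\beta=\sqrt{\delta\sigma}$, all these bounds sum to $O(n^2\sqrt{\delta/\sigma})$. ∎

## 6 Shadow Lower Bound

In this section we prove Theorem 4. Let $G\in\mathbb R^{n\times(d-1)}$ be a standard Gaussian matrix. Take $A=(\mathbf 1,G)$, $b=0$ and $c=e_1$, and write $x=(x_1,z)$. Since $n=C_0d$, the parameter $p$ is a constant. The constants $C_1,C_2,C_3$ below depend only on $C_0$.

We first take $K=\infty$. That is, labels range over $k\in\mathbb Z^n$ and all inequalities in (3) are present. Let $N_\infty$ count the labels that are left during $(1,2^J]$. Formula (4) and the lower bound on $f$ in Lemma 5 give
$$\mathbb E[N_\infty]\ge2^{-p}\int_1^{2^J}\mathbb E\Big[\sum_{i\in B}\frac{|\gamma_i|}{y_i}\Big]\,d\lambda.\tag{6}$$
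Here $B,\gamma,y$ belong to the label optimal at $\lambda$, and the sum is $0$ if there is none. For such a label,
$$y>0,\qquad\mathbf 1^\top y=\lambda,\qquad G^\top y=0,\qquad w_i\le y_is_i\le2w_i.\tag{7}$$

### 6.1 The Multipliers Are Spread Out

**Lemma 15.** *For large $C_0$ and $d$, and any fixed $\lambda>0$, with probability at least $1/2$ an optimal label exists and satisfies $\|y_B\|\le C_2\|y_{\bar B}\|$.*

*Proof.* For large $C_0$, the following hold with probability tending to $1$ as $d\to\infty$:

- $\|Gz\|_1\ge n\|z\|/2$ and $|\mathbf 1^\top Gz|\le n\|z\|/4$ for all $z$, by standard Gaussian matrix estimates [Ver18].
- $\|y\|\le C_1\|y\|_1/\sqrt d$ whenever $G^\top y=0$, by the theorem of Kashin and Garnaev–Gluskin [Kas77, GG84].
- $W\le2n$, and $w_i\ge1/2$ for at least $3n/4$ indices, by the law of large numbers.

By the first item, the positive entries of $Gz$ sum to at least $n\|z\|/8$. Every $x\in P$ therefore has $-x_1\ge\|z\|/8$ and $\sum_is_i(x)\le3n|x_1|$. So $F_\lambda$ tends to $-\infty$ at infinity and at the boundary of $P$, and an optimal label exists.

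By (7), $\lambda|x_1|=\sum_iy_is_i\le4n$. Hence at least half of the slacks are at most $24n/\lambda$. At least $n/4-d\ge n/8$ of these have an index in $\bar B$ with $w_i\ge1/2$, and each of those has $y_i\ge\lambda/(48n)$. Thus $\|y_{\bar B}\|=\Omega(\lambda/\sqrt n)$, while $\|y_B\|\le C_1\lambda/\sqrt d$. ∎

### 6.2 Distribution of the Basis Matrix

Fix $\lambda$, a label, $u_{\bar B}$ and $v_{\bar B}$. This fixes $y_{\bar B}$. We restrict the law of $(G,u_B,v_B)$ to the event that the label is optimal, and make two changes of variables.

First, for fixed $G$, replace $u_B$ by the point $x$. The Jacobian is a constant times $|\det A_B|$. The density of $u_B$ and condition (1) now involve $G$ only through $Gz$. For fixed $x$, rotate the last $d-1$ coordinates so that
$$A=(\mathbf 1,h,H),\qquad h=Gz/\|z\|.$$
The matrix $H\in\mathbb R^{n\times(d-2)}$ is standard Gaussian and independent of $h$. Integrating out $v_B$ in (3) leaves a factor that depends only on $y_B$.

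Second, $y_B$ is determined by $\mathbf 1^\top y=\lambda$, $h^\top y=0$ and $H_B^\top y_B=-\zeta$, where
$$\zeta=H_{\bar B}^\top y_{\bar B}\sim\mathcal N(0,\|y_{\bar B}\|^2I)$$
is independent of $H_B$. For fixed $h$ and $H_B$, replace $\zeta$ by $y_B$, which ranges over the affine space given by the first two equations. The Jacobian is $|\det A_B|$ times a factor that depends only on $h$.

Consequently, given $x$, $h$ and $y$, the matrix $H_B$ has density proportional to
$$(\det A_B)^2\exp\big(-\tfrac12\|TH_B\|_F^2\big),\qquad T=\Big(I+\frac{y_By_B^\top}{\|y_{\bar B}\|^2}\Big)^{1/2}.\tag{8}$$

**Lemma 16.** *If $\|y_B\|\le C_2\|y_{\bar B}\|$ and $d$ is large, then under (8), with probability at least $1/2$,*
$$\sum_{i\in B}\frac{|\gamma_i|}{y_i}\ge\frac{d^{3/2}}{8C_3\lambda}.$$

*Proof.* Let $E\subset\mathbb R^B$ be the plane orthogonal to the columns of $TH_B$. Since $H_B^\top\gamma=0$, we have $\gamma\in TE$. Also $\mathbf 1^\top\gamma=1$.

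Without the determinant in (8), $E$ would be uniformly distributed and independent of the volume spanned by the columns of $TH_B$. With it, the density of $E$ relative to the uniform law is proportional to $\chi(E)$, the squared determinant of the orthogonal projection from $\operatorname{span}(T\mathbf 1,Th_B)$ to $E$.

Represent a uniform plane as the column span of a standard Gaussian matrix $\Xi\in\mathbb R^{d\times2}$. Then $\chi$ is independent of $\det(\Xi^\top\Xi)$. Their product is the squared determinant of a $2\times2$ standard Gaussian matrix, which has mean $2$ and second moment $24$. Hence $\mathbb E[\chi^2]\le6\,\mathbb E[\chi]^2$. By Cauchy–Schwarz, a set of planes of uniform measure at most $1/24$ has probability at most $1/2$ under (8).

By (7), the set $S=\{i\in B:y_i\le2\lambda/d\}$ has at least $d/2$ elements. The matrix $T-I$ has rank one and norm at most $C_2$. For a suitable $C_3$ and large $d$, the following holds with probability at least $23/24$, simultaneously for all unit vectors $\theta\in\mathbb R^2$:
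$$|\mathbf 1^\top T\Xi\theta|\le C_3\sqrt d,\qquad\sum_{i\in S}|(T\Xi\theta)_i|\ge d/4.$$
The first bound holds because $\|T\mathbf 1\|=O(\sqrt d)$. The second follows from the uniform law of large numbers for $\sum_{i\in S}|(\Xi\theta)_i|$, since $T-I$ changes this sum by only $O(\sqrt d)$.

When both bounds hold, $\gamma=T\Xi\theta/(\mathbf 1^\top T\Xi\theta)$ for some $\theta$. So $\sum_{i\in S}|\gamma_i|\ge\sqrt d/(4C_3)$, and the claim follows from the definition of $S$. ∎

### 6.3 Proof of Theorem 4

The condition in Lemma 15 depends only on the label and $y$, so we may combine it with Lemma 16. The integrand in (6) is then at least $d^{3/2}/(32C_3\lambda)$. This gives $\mathbb E[N_\infty]=\Omega(Jd^{3/2})$.

A label with $\|k\|_\infty<K$ has the same feasibility and optimality conditions for precision $K$ as for $K=\infty$. By monotone convergence, the bound holds, with half the constant, for all large finite $K$. It holds on average over $G$, and therefore for some fixed $G$ for which $A$ has rank $d$. ∎
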